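# Sharp Limits of Precise Control in Intrinsically Noisy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can the execution error be when a control signal has mean bounded by $M$ and noise variance proportional to the $2\alpha$-th power of that mean? Lu, Feng, Amari and Waxman obtained the upper bound $O(M^{2\alpha-1})$ for sub-Poisson noise, $\alpha<1/2$. We study the least mean-square error of the state, for Lipschitz systems that can follow the target in the absence of noise and whose input gains are bounded above and away from zero. For open-loop control of a non-trivial task, the order $M^{2\alpha-1}$ is optimal, and precise control is impossible for $\alpha\ge1/2$. We find the exact constant when the drift is continuously differentiable and the gain is independent of the state.

A controller that monitors its own output does much better. If the gain is independent of the state and holding the target takes a non-zero force, the least error over all feedback controls has order $M^{4\alpha-3}$ for $\alpha<3/4$, $(\ln M)^{-2}$ for $\alpha=3/4$, and $1$ for $\alpha>3/4$. For orthogonal inputs and $\alpha\le3/4$ the constant is explicit. Precise control thus extends to Poisson and some supra-Poisson signals. For state-dependent gains, feedback achieves $O(M^{4\alpha-2})$ when $\alpha<1/2$, and in general neither this order nor this range can be improved.

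## 1. Introduction

A muscle or a motor receives a command together with noise, and stronger commands are usually noisier. Harris and Wolpert [1] proposed that movements are planned so as to minimise the resulting variance. In the mathematical form of their theory [2], the variance of a signal is proportional to the $2\alpha$-th power of its mean. The exponent $\alpha$ is called the dispersion index, and $\alpha=1/2$ is the Poisson case.

For $\alpha<1/2$, a brief strong pulse delivers a given impulse with little noise. This leads to precise control of linear models [3, 4]. Lu, Feng, Amari and Waxman [5] extended the conclusion to nonlinear systems. Their Theorem 2 uses a Young measure on the three values $0,\pm M$ to achieve an execution error $O(M^{2\alpha-1})$. It gives no lower bound. They also state, without a general proof, that the error stays away from zero when $\alpha\ge1/2$. Later work on minimising the dispersion of nonlinear diffusions has developed statistical linearisation [6] and numerical descent methods [7]. We know of no later determination of the optimal error as $M\to\infty$.

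In the present work we first treat the open-loop controls of [5]. For gains that stay away from zero, we prove the matching lower bound and the impossibility statement. For state-independent gains and continuously differentiable drift, we identify the limiting constant.

We then enlarge the class of controls by letting the controller observe the signal it has delivered. For state-independent gains this reduces the error by a factor $M^{2\alpha-2}$ when $\alpha<1/2$, and it gives precise control for all $\alpha\le3/4$. If a force is needed to hold the target, no feedback can improve the order of the error or the range of $\alpha$.

Several of the ideas we use have a history. Feedback in the presence of signal-dependent noise is central to [8]. Driving a signal by its own accumulated error is the principle of local feedback models of saccades [9] and of noise shaping by neurons [10, 11]. Small-noise expansions in control go back to [12], and impulsive solutions of minimum-effort problems to [13]. Exit problems with variance proportional to the magnitude of the control are solved in [14]. Asymptotic lower bounds for tracking under external noise are obtained from local control problems in [15]. Our contribution is the sharp error laws for the model of [5], including the threshold $3/4$ and the logarithmic law at that threshold.

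## 2. Model and Mathematical Formulation

The state $x\in\mathbb R^n$ starts at a fixed point $x_0$ and should follow a target $z(t)$ for $T\le t\le S$, where $S=T+R$ and $T,R>0$. It obeys the Itô equations

$$dx=a(x,t)\,dt+b(x,t)\,dU,\qquad dU_j=\lambda_j\,dt+\kappa_j\sqrt{q_j}\,dW_j,\quad j=1,\dots,m.\tag{1}$$

Here $U$ is the integral of the delivered signal, $\kappa_j>0$, and the $W_j$ are independent Wiener processes. A control is a family of probability measures $\eta_t$ on $[-M,M]^m$, that is, a Young measure. It acts through

$$\lambda_j(t)=\int\xi_j\,\eta_t(d\xi),\qquad q_j(t)=\int|\xi_j|^{2\alpha}\,\eta_t(d\xi).$$

We take $\alpha>0$ and $M\ge1$. An ordinary control has $\eta_t=\delta_{\lambda(t)}$, so that $q_j=|\lambda_j|^{2\alpha}$. This is the model of [5], where $M$ is written $M_Y$. We denote the columns of $b$ by $b_j$ and put

$$\beta=2\alpha-1,\qquad \varepsilon=M^{\beta}.$$

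Two assumptions hold throughout.

- **(H1)** The drift $a$ is continuous, and Lipschitz in $x$ uniformly in $t$. The gain $b$ is bounded and Lipschitz in $(x,t)$.
- **(H2)** There is a bounded measurable $\hat u$ such that the solution of $\dot{\hat x}=a(\hat x,t)+b(\hat x,t)\hat u$, $\hat x(0)=x_0$, equals $z$ on $[T,S]$.

For the lower bounds we also assume:

- **(H3)** The lengths $|b_j(x,t)|$ are bounded away from zero.

Theorem 2 of [5] asks for a Lipschitz constant of $a+bu$ that does not depend on $u$. Read for all $u$, this forces $b=b(t)$. Its proof needs the condition only at $u=\hat u$, which allows $b=b(x,t)$. We treat both cases.

The *execution error* is

$$\mathcal E=\mathbf E\int_T^S|x-z|^2dt=\int_T^S\sum_i\operatorname{var}(x_i)\,dt+\int_T^S|\mathbf Ex-z|^2dt.\tag{2}$$

Let $V^{\rm ol}_M$ be its infimum over deterministic (open-loop) controls. Let $V^{\rm fb}_M$ be its infimum over feedback controls, meaning all controls that are progressively measurable for a filtration in which $W$ is a Wiener process. Control is *precise* if the infimum tends to zero as $M\to\infty$.

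The task is *non-trivial* if the uncontrolled trajectory differs from $z$ somewhere in $[T,S]$. Holding is *active* if $\dot z-a(z,t)=b(z,t)\hat u$ is non-zero on a subset of $[T,S]$ of positive measure.

The quantity (2) is the one estimated in the proof in [5], and an upper bound on it controls both the variance and the bias. As there, our controls meet the condition $\mathbf Ex=z$ asymptotically. Our lower bounds remain valid if this condition is imposed exactly.

The exact condition can, however, be infeasible. Take $dx_1=dU$ and $\dot x_2=\sin^2x_1$, with $x_1(0)=1$ and a reachable constant target $(0,z_2)$. An open-loop control with $\mathbf Ex_1(T)=0$ makes $x_1(t)$ a non-degenerate Gaussian for $t\ge T$. Then $\mathbf Ex_2$ cannot remain constant.

## 3. The Optimal Open-Loop Solution

Consider first the scalar system $dx=px\,dt+dU$. Its variance is $\kappa^2\int_0^t\exp(2p(t-s))q(s)\,ds$. For $\alpha\le1/2$ every control satisfies

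$$q_j\ge\varepsilon|\lambda_j|,\tag{3}$$

with equality for the Young measure of [5], which puts mass $|\lambda_j|/M$ at $M\operatorname{sgn}\lambda_j$ and the rest at $0$. The variance is then $\varepsilon$ times a weighted integral of $|\lambda|$. Such a cost favours impulses, so the limiting problem should be posed over measures in time.

Let $b=b(t)$ and let $D_xa$ be continuous. For a vector $\mu$ of finite signed measures on $[0,S]$, define

$$x^\mu(t)=x_0+\int_0^ta(x^\mu(s),s)\,ds+\int_{[0,t]}b\,d\mu .$$

Let $\Phi_\mu(t,s)$ be the transition matrix of the linear system with coefficient matrix $D_xa(x^\mu(t),t)$, and set

$$J(\mu)=\sum_j\kappa_j^2\int\left[\int_{\max(s,T)}^S|\Phi_\mu(t,s)b_j(s)|^2dt\right]|\mu_j|(ds),$$

$$C_*=\inf\{J(\mu):\ x^\mu=z\ \text{a.e. on }[T,S]\}.\tag{4}$$

This problem is deterministic and involves neither $M$ nor $\alpha$. Appendix A shows that, for a non-trivial task under (H3),

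$$V^{\rm ol}_M\sim C_*M^{2\alpha-1},\qquad 0<C_*<\infty\qquad(\alpha<1/2).\tag{5}$$

For a non-trivial task under (H3) with a general gain $b(x,t)$, it also shows that $V^{\rm ol}_M$ has exact order $\min(1,M^{2\alpha-1})$ for every $\alpha$. No bound on the total effort $\int|\lambda|\,dt$ is imposed.

Some condition like (H3) is needed. For $dx=t\,dU$ with $x_0=0$ and $z=1$, one pulse of height $M$ on $[0,\sqrt{2/M}]$ has error $O(M^{2\alpha-3/2})$. This tends to zero even for Poisson noise.

## 4. Precise Control Performance with Feedback

Let each channel record its *deficit*, the difference between the planned and the delivered impulse, and act on that alone:

$$e_j(t)=\int_0^t\hat u_j\,ds-U_j(t),\qquad \lambda_j=M\operatorname{sgn}(e_j)\,\Lambda\!\left(\frac{|e_j|}{\kappa_j^2\varepsilon}\right).\tag{6}$$

The profile $\Lambda$ rises from $0$ to $1$ and is given explicitly in Appendix B. This is an ordinary control, and it uses no measurement of $x$.

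To state its performance, put

$$\rho_M=\begin{cases}\gamma_\alpha M^{4\alpha-3},&0<\alpha<3/4,\\[2pt] 27/(\ln M)^2,&\alpha=3/4.\end{cases}\tag{7}$$

Here $\gamma_\alpha=1/2$ for $\alpha\le1/2$, while for $1/2<\alpha<3/4$,

$$\gamma_\alpha=\alpha(1+2y_0)\left[1+\frac{\beta y_0}{\alpha(3-4\alpha)}\right]^{-1/\beta},\qquad y_0=\frac{\beta+\sqrt{\beta^2+2\beta}}2 .$$

Suppose that $b=b(t)$ has non-zero orthogonal columns, which includes the case of a single input. Appendix B shows that

$$\lim_{M\to\infty}\frac{V^{\rm fb}_M}{\rho_M}=\int_T^S\sum_j\kappa_j^4|b_j(t)|^2|\hat u_j(t)|\,dt\qquad(\alpha\le3/4).\tag{8}$$

For any $b(t)$ satisfying (H3), with active holding, $\rho_M$ is still the exact order, and **precise control is possible if and only if $\alpha\le3/4$**.

The exponent can be understood as follows. During a pulse of height $M$, drift and noise balance when the deficit has size $M^{2\alpha-1}$. Pulses occupy a fraction $|\hat u|/M$ of the time, and between them the deficit is almost zero. Its mean square is therefore about $M^{4\alpha-2}|\hat u|/M$. At $\alpha=3/4$ this estimate is the same for every pulse height, and grading the height with the deficit gains the logarithmic factor.

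A state-dependent gain can convert the fluctuations of $U$ into a lasting displacement. Appendix C shows that a stopped version of (6) still gives

$$V^{\rm fb}_M=O(M^{4\alpha-2})\qquad(\alpha<1/2),\tag{9}$$

which is the square of the bound in [5]. It also shows that (9) is the best statement valid for all such gains.

## 5. Application and Example

**The scalar system.** Take $dx=px\,dt+dU$ with constant target $z_0$ and $pz_0\ne0$. Put $D=z_0-x_0\exp(pT)$ and $\Gamma=(\exp(2pR)-1)/(2p)$.

An admissible $\mu$ equals $-pz_0\,dt$ on $(T,S)$ and satisfies $\int_{[0,T]}\exp(p(T-s))\,d\mu=D$. Its part on $[0,T]$ costs $\kappa^2\Gamma\int_{[0,T]}\exp(2p(T-s))\,d|\mu|$. The best choice is a single impulse, at time $0$ if $p<0$ and at time $T$ if $p>0$. Hence

$$V_M^{\rm ol}\sim\kappa^2\left[|D|\,\Gamma\min\{1,\exp(pT)\}+|pz_0|\frac{\Gamma-R}{2p}\right]M^{2\alpha-1}\qquad(\alpha<1/2),$$

whereas $V_M^{\rm fb}\sim\kappa^4|pz_0|R\,\rho_M$ for $\alpha\le3/4$.

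**One joint under gravity.** In terms of angle and angular momentum, $\dot\theta=p/I$ and $dp=-k\sin\theta\,dt+dU$, with $I,k>0$. Holding the joint at rest at an angle $\theta_*$ with $\sin\theta_*\neq0$ takes the torque $k\sin\theta_*$. For Poisson noise the open-loop error stays away from zero, while (8) gives

$$V_M^{\rm fb}\sim\frac{\kappa^4kR\,|\sin\theta_*|}{2M}.$$

**An arm with several joints.** Consider an arm with a torque at each joint and Hamiltonian $\mathcal H=\frac12p^\top N(\theta)^{-1}p+\mathcal V(\theta)$. We assume that $N$ and $\mathcal V$ are smooth and periodic and that $N$ is positive definite. The Euler–Lagrange two-joint arm considered in [5] has this form. The equations are

$$\dot\theta=\partial_p\mathcal H,\qquad dp=-\partial_\theta\mathcal H\,dt+dU .$$

The gain is constant, but the drift is quadratic in $p$, so (H1) fails. The rule (6) nevertheless controls the hand precisely along any noiseless movement $\hat x=(\hat\theta,\hat p)$ with bounded torques.

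To see this, put $r=x-\hat x+(0,e)$. Then $\dot r=a(x)-a(\hat x)$, so $|\dot r|\le C(|r|+|e|+|e|^2)$ as long as $|r|\le1$. Grönwall's inequality gives $\min(1,\sup|r|)\le C\int_0^S(|e|+|e|^2)\,dt$, and hence

$$\min(1,\sup|r|)^2\le C\Big(\int_0^S|e|\,dt\Big)^2+C\int_0^S|e|^2dt .$$

The hand position $\phi(\theta)$ is bounded and Lipschitz, and $\theta-\hat\theta$ is a component of $r$. The estimates (B10) below do not involve the drift, and they give

$$\mathbf E\sup_{t\le S}|\phi(\theta(t))-\phi(\hat\theta(t))|^2=O(\rho_M)\qquad(\alpha\le3/4).$$

For this system we prove only the upper bound.

## 6. Conclusions

Under (H1)–(H3), the Poisson index $1/2$ is exactly the barrier to precise open-loop control of a non-trivial task. For state-independent gains and active holding, feedback moves the barrier to $3/4$, and control is still precise at that value. One integrator per channel attains the optimal order, and it attains the optimal constant when the inputs are orthogonal.

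The upper bounds pass at once to any Lipschitz objective $\phi(x,t)$. The lower bounds concern the whole state, and an objective such as position alone may allow smaller errors. Our feedback rule also assumes that the delivered signal is observed without noise or delay. Partial objectives and imperfect monitoring are natural next problems.

## Appendices

The letters $c$ and $C$ denote positive constants independent of $M$. We write $|\lambda|_1=\sum_j|\lambda_j|$ and $q=\sum_jq_j$, and we set $\operatorname{sgn}0=0$. Time integrals without limits run over $[0,S]$. For fixed $M$, the processes below have finite moments of all orders, so the stochastic integrals are martingales.

### Appendix A: Derivation of formula (5)

**Theorem 1.** *Assume (H1)–(H3) and that the task is non-trivial.*

1. *For every $\alpha>0$ and all $M\ge1$,*
$$c\min(1,M^{2\alpha-1})\le V^{\rm ol}_M\le C\min(1,M^{2\alpha-1}).$$
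2. *If $\alpha<1/2$, $b=b(t)$ and $D_xa$ is continuous, then $M^{1-2\alpha}V_M^{\rm ol}\to C_*\in(0,\infty)$.*

*Proof.* **Step 1: the order of the error.** The zero control gives $V_M^{\rm ol}\le C$. For $\alpha<1/2$ and large $M$, take $\lambda=\hat u$ with equality in (3), as in [5]. Then $\frac d{dt}\mathbf E|x-\hat x|^2\le C\,\mathbf E|x-\hat x|^2+C\varepsilon$, which gives the upper bound.

Now take any deterministic control. Put $v(t)=\mathbf E|x-\mathbf Ex|^2$ and $A=a+b\lambda$. By Itô's formula and (H3),

$$\dot v=2\mathbf E\big[(x-\mathbf Ex)\cdot(A(x,t)-A(\mathbf Ex,t))\big]+\sum_j\kappa_j^2q_j\mathbf E|b_j|^2\ \ge\ -C(1+|\lambda|_1)v+cq .$$

Thus, for $s\le t$,

$$v(t)\ge c\exp\Big(-C\int_s^t|\lambda|_1\Big)\int_s^tq .\tag{A1}$$

If $b=b(t)$, the exponential factor is absent.

Choose an interval in $[T,S]$ on which the uncontrolled trajectory $x^0$ satisfies $|z-x^0|\ge D>0$, and fix $t$ in it. Put $E_t=\mathbf E|x(t)-z(t)|^2\ge v(t)$ and $k=\min(1,\int_0^t|\lambda|_1)$. Choose $s$ with $\int_s^t|\lambda|_1=k$, taking $s=0$ if $k<1$. Then (A1) gives $E_t\ge c\int_s^tq$. By (3) when $\alpha\le1/2$, and by Jensen's inequality when $\alpha\ge1/2$,

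$$E_t\ge c\,\varepsilon k\quad(\alpha\le1/2),\qquad E_t\ge c\,k^{2\alpha}\quad(\alpha\ge1/2).\tag{A2}$$

If $k<1$, the boundedness of $b$ and Grönwall's inequality give

$$\mathbf E|x(t)-x^0(t)|^2\le C\Big(k^2+\int_0^tq\Big)\le C(k^2+E_t),$$

so that $D^2\le C(k^2+E_t)$. In every case, therefore, $k\ge c$ or $E_t\ge c$. Combining this with (A2) and integrating over $t$ proves item 1.

**Step 2: linearisation.** Assume the hypotheses of item 2. Fix $S'\in(T,S]$, and consider controls with $\int_0^{S'}q\le C\varepsilon$ as $M\to\infty$. By (3), $\int_0^{S'}|\lambda|_1\le C$. Hence the noiseless trajectories $\bar x$ driven by $\lambda$ are uniformly bounded on $[0,S']$. Let

$$dZ=D_xa(\bar x,t)Z\,dt+\sum_jb_j\kappa_j\sqrt{q_j}\,dW_j,\qquad Z(0)=0,$$

and put $\Delta=\sup_{t\le S'}|x-\bar x|$.

The Grönwall and Burkholder–Davis–Gundy inequalities give $\mathbf E\Delta^4\le C\varepsilon^2$. Since $D_xa$ is bounded and continuous, $\sup_{t\le S'}|x-\bar x-Z|\le C\omega(\Delta)\Delta$ for a bounded increasing function $\omega$ with $\omega(0+)=0$. By the Cauchy–Schwarz inequality, this remainder has mean square $o(\varepsilon)$. As $\mathbf EZ=0$, we obtain

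$$\Big(\mathbf E\int_T^{S'}|x-z|^2\Big)^{1/2}=\Big(\int_T^{S'}|\bar x-z|^2+\sum_j\kappa_j^2\int_0^{S'}w_jq_j\Big)^{1/2}+o(\sqrt\varepsilon).\tag{A3}$$

Here $w_j(s)=\int_{\max(s,T)}^{S'}|\Phi(t,s)b_j(s)|^2dt$, and $\Phi$ is the transition matrix along $\bar x$. If $\bar x\to x^\mu$ in $L^1(0,S')$, then $\Phi\to\Phi_\mu$ uniformly. In that case $w_j$ converges uniformly to the corresponding continuous weight for $\mu$.

**Step 3: the upper limit.** Let $\mu$ be admissible in (4). Put $|\mu|=\sum_j|\mu_j|$ and $h=|\mu|([0,S])/M$. Take $\lambda(t)=\mu((t-h,t])/h$, which satisfies $|\lambda_j|\le M$, with equality in (3). Then $\int q\le C\varepsilon$. Since $b$ is Lipschitz,

$$\Big|\int_0^tb\lambda\,ds-\int_{[0,t]}b\,d\mu\Big|\le C|\mu|((t-h,t])+Ch .$$

The right side is bounded and has integral $O(h)$. By Grönwall's inequality, $\int|\bar x-x^\mu|^2=O(1/M)$, which is $o(\varepsilon)$ because $\alpha>0$. Also $q_j(t)\le\varepsilon|\mu_j|((t-h,t])/h$. Now (A3) with $S'=S$ gives $\limsup\mathcal E/\varepsilon\le J(\mu)$.

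**Step 4: the lower limit.** Take a sequence $M\to\infty$ and controls for which $\mathcal E/\varepsilon\to L<\infty$. For $T<S'<S$, (A1) without the exponential gives

$$\mathcal E\ge\int_{S'}^Sv\,dt\ge c(S-S')\int_0^{S'}q .$$

So Step 2 applies, and the measures $\lambda\,dt$ have bounded variation on each $[0,S']$.

By Helly's theorem and a diagonal argument, a subsequence converges vaguely to a locally finite vector measure $\mu$ on $[0,S)$, with $\int_0^tb\lambda\,ds\to\int_{[0,t]}b\,d\mu$ for almost every $t$. Grönwall's inequality gives $\bar x\to x^\mu$ in each $L^1(0,S')$. By (A3), $x^\mu=z$ almost everywhere on $[T,S)$.

We now use (3) in (A3), together with the lower semicontinuity of weighted total variation, and let $S'\uparrow S$. This gives $J(\mu)\le L$.

Finally, replace $\mu$ by $\hat u\,dt$ on $[S',S]$. Since $x^\mu(S'-)=z(S')$, the trajectory is unchanged. The new measure is finite and admissible, and its cost is at most $J(\mu)+C(S-S')$. Hence $C_*\le L$. Item 1 shows that $0<C_*<\infty$. ∎

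### Appendix B: Derivation of precise control performance (8)

Let $\Pi(t)=\sum_j\kappa_j^4|b_j|^2|\hat u_j|$. Under (H3), let $\sigma(t)$ be the least eigenvalue of the Gram matrix of the unit vectors $b_j/|b_j|$. It equals $1$ when the columns are orthogonal.

**Theorem 2.** *Assume (H1), (H2) and $b=b(t)$.*

1. *If $\alpha\le3/4$, then $\limsup V_M^{\rm fb}/\rho_M\le\int_T^S\Pi\,dt$. Controls of the form (6) suffice for this bound.*
2. *If $\alpha\le3/4$ and (H3) holds, then $\liminf V_M^{\rm fb}/\rho_M\ge\int_T^S\sigma\Pi\,dt$. If holding is active, this lower limit is positive, even when the columns of $b$ are dependent.*
3. *If $\alpha>3/4$, (H3) holds and holding is active, then $\inf_MV_M^{\rm fb}>0$.*

*Proof.* Steps 1–6 concern $\alpha\le3/4$.

**Step 1: the profile.** We construct a positive increasing $C^1$ function $g$ on $(0,\infty)$ with

$$vg(y)-\tfrac12v^{2\alpha}g'(y)\le y^2\qquad(0\le v\le1).\tag{B1}$$

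For $\alpha\le1/2$, take $g=y^2+y+\frac12$. Then (B1) follows from $v^{2\alpha}\ge v$ and $g-g'/2=y^2$. In this case we fix $d\in(0,1]$ and set $\Lambda(y)=\min(1,y/d)^{1/\alpha}$.

For $1/2<\alpha\le3/4$, let $y_0<1$ be the positive root of $y^2=\beta(y+\frac12)$. For $y\ge y_0$, take $g=y^2+y+\frac12$ and $\Lambda=1$. For $0<y\le y_0$, take

$$P(y)=y_0^{-2\beta}+\frac\beta\alpha\int_y^{y_0}s^{-2\beta}ds,\qquad g=\frac{2\alpha}\beta P^{-1/\beta},\qquad\Lambda=y^2P^{1/\beta}.$$

Both branches give $g(y_0)=\alpha(2y_0+1)$ and $g'(y_0)=2y_0+1$. On $(0,y_0]$ we have

$$g=\alpha\Lambda^\beta g',\qquad \Lambda g=\frac{2\alpha}{\beta}y^2,\qquad(\Lambda^\beta)'=\frac{2\beta}y\Big(\Lambda^\beta-\frac y{2\alpha}\Big)>0 .$$

The last inequality holds because $\Lambda^\beta\ge(y/y_0)^{2\beta}\ge y$. So $\Lambda$ increases from $0$ to $1$.

The left side of (B1) is now concave in $v$. For $y\le y_0$ it is stationary at $v=\Lambda(y)$. For $y\ge y_0$ its derivative at $v=1$ is $y^2-\beta(y+\frac12)\ge0$. In both cases the maximum is attained at $v=\Lambda(y)$ and equals $y^2$. Moreover, $0\le(\Lambda^\alpha)'\le2\alpha y^\beta P^{\alpha/\beta}$ on $(0,y_0)$, and this is bounded.

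For every $\alpha\le3/4$, then, $\Lambda$ and $\Lambda^\alpha$ are Lipschitz, vanish at $0$, and equal $1$ on $[1,\infty)$. As $y\downarrow0$, the formulas give $yg'(y)/g(y)\to0$ and

$$g(y)\to\gamma_\alpha\quad(\alpha<3/4),\qquad g(y)\sim\frac{27}{4\ln^2(1/y)}\quad(\alpha=3/4).$$

Put $g_M=g(M^{-1/2})$. It follows that $g(y_M)\sim g_M$ whenever $y_M=M^{-1/2+o(1)}$.

For a given $\kappa>0$, introduce the scales

$$\ell=\kappa^2\varepsilon,\qquad\tau=\ell/M,\qquad\nu=g_M/M,\qquad y_*=M^{-1/2}\ln M .$$

They satisfy $\ell^2\nu\sim\kappa^4\rho_M\to0$ and $\tau\le\kappa^2M^{-1/2}$. Since $\tau g_M=\ell\nu$, we get

$$\tau\big(g_M\sqrt\nu+\nu/y_*\big)=o(\nu).\tag{B2}$$

Since $g$ is increasing and $g\le C(1+y^2)$, splitting at $y_*$ gives, uniformly in $y>0$,

$$\frac{g(y)}M\le(1+o(1))\nu+\frac{Cy^2}{\ln^2M},\qquad yg(y)\le C\Big(g_My+\frac{y^2}{y_*}+y^3\Big).\tag{B3}$$

**Step 2: the deficit of one channel.** Drop the index $j$ and put $y=e/\ell$. Under (6),

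$$dy=\tau^{-1}\big[\hat u/M-\operatorname{sgn}(y)\Lambda(|y|)\big]dt-\tau^{-1/2}\Lambda(|y|)^\alpha dW,\qquad y(0)=0 .$$

The coefficients are bounded and Lipschitz, so there is a unique strong solution. Different channels are independent.

Let $\psi\ge0$ be continuous, with $\psi(0)=0$ and polynomial growth. Let $G\ge0$ solve $\Lambda G-\frac12\Lambda^{2\alpha}G'=\psi$ on $(0,\infty)$, and suppose that $G$ is bounded near $0$ and has polynomial growth. Put $F(y)=\int_0^{|y|}G$. With $\psi$, $G$ and $\Lambda$ evaluated at $|y|$,

$$\tau\,dF(y)=\big[-\psi+M^{-1}\hat u\operatorname{sgn}(y)G\big]dt-\sqrt\tau\operatorname{sgn}(y)\,G\Lambda^\alpha dW .\tag{B4}$$

To justify this at $y=0$, apply Itô's formula to $\int_0^{|y|}G(s)\vartheta(ks)\,ds$, where the smooth cutoff $\vartheta$ vanishes near $0$ and equals $1$ on $[1,\infty)$. The extra drift is $\frac k2\Lambda^{2\alpha}G\vartheta'(k|y|)$. It is $O(1/k)$ because $\Lambda^{2\alpha}\le Cy^2$, and we may let $k\to\infty$.

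We need two consequences of (B4). First, for a deterministic Lipschitz function $\chi\ge0$,

$$\mathbf E\int\chi\psi\,dt\le\mathbf E\int\big(M^{-1}\chi|\hat u|G+\tau\dot\chi F\big)dt .\tag{B5}$$

Second, suppose that $G\le C(A+\psi)$ for a number $A$, which may depend on $M$. For large $M$, conditioning in (B4) and absorbing the term in $\psi$ gives

$$\mathbf E\Big[\int_s^S\psi\,dt\,\Big|\,\mathcal F_s\Big]\le2\tau F(y(s))+CA/M.$$

Writing the square of an integral as twice an ordered double integral, we obtain

$$\mathbf E\Big(\int\psi\,dt\Big)^2\le4\tau\,\mathbf E\int\psi F\,dt+C(A/M)^2 .\tag{B6}$$

One admissible pair is $(\psi,G)=(\Lambda,1)$. For $\psi=O(y^2)$ near $0$, we use

$$G_\psi(y)=\int_y^\infty\frac{2\psi(s)}{\Lambda(s)^{2\alpha}}\exp\Big(-2\int_y^s\Lambda^{1-2\alpha}\Big)ds .$$

Write $G_p$ for this function when $\psi=y^p$. If $\alpha>1/2$, then $G_2=g$, since both solve the same equation and agree on $[1,\infty)$. If $\alpha\le1/2$, then $G_2=g$ on $[d,\infty)$ and $G_2\le g(d)+2d^3$ on $(0,d]$. Thus $G_2\le\Theta g$, where $\Theta=1$ in the first case and $\Theta=2g(d)+4d^3$ in the second. Note that $\Theta\to1$ as $d\to0$.

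For $p\ge2$ we have $G_p\le CG_2$ on $(0,1]$ and $G_p\le Cy^p$ on $[1,\infty)$. Hence $G_p\le C(g+y^p)$.

**Step 3: moments of the deficit.** Apply (B5) with $\chi=1$ and use (B3), first for $p=2$ and then for general $p$. After absorbing the small terms,

$$\mathbf E\int|y|^pdt\le C_p\,\nu\qquad(p\ge2).\tag{B7}$$

For $\psi=y^2$ we have $F\le\Theta|y|g(|y|)$. So (B2), (B3) and (B7) give $\tau\mathbf E\int F=o(\nu)$. For fixed $\chi$, (B5) and (B3) now yield

$$\mathbf E\int\chi y^2dt\le\Theta\nu\int\chi|\hat u|\,dt+o(\nu).\tag{B8}$$

We next show that this mean square comes from rare excursions:

$$\mathbf E\Big(\int|y|\,dt\Big)^2=o(\nu),\qquad\int(\mathbf E|y|)^2dt=o(\nu).\tag{B9}$$

Fix $\delta\in(0,1)$, and put $\theta=\delta\sqrt\nu$ and $\psi(y)=(y-\theta)_+$. Then

$$G_\psi(y)\le A+y,\qquad F(y)\le A|y|+y^2,\qquad A:=2+\int_\theta^12s\Lambda(s)^{-2\alpha}ds .$$

The size of $A$ depends on $\alpha$:

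- For $\alpha\le1/2$, we have $\Lambda^{2\alpha}\ge s^2$ on $(0,1]$, so $A=O(\ln M)$.
- For $1/2<\alpha<3/4$, we have $\Lambda\ge cs^2$ on $(0,1]$, so $A=O(M^{2\alpha-1})$.
- For $\alpha=3/4$, we have $\Lambda^{3/2}\sim cs^3\ln^3(1/s)$ as $s\downarrow0$, so $A=O(\theta^{-1}\ln^{-3}M)=O(\sqrt M\ln^{-2}M)$.

In each case $A/M=o(\sqrt\nu)$ and $\tau A\to0$. By (B6) and (B7),

$$\mathbf E\Big(\int\psi\,dt\Big)^2\le C\tau A\nu+C(A/M)^2=o(\nu).$$

Since $|y|\le\theta+\psi$ and $\delta$ is arbitrary, the first part of (B9) follows.

For the second part, put $\bar y(t)=\mathbf E|y(t)|$. By (B4) with $G=1$, this function is Lipschitz and $\tau\,d\bar y/dt\le C/M$. Taking $\chi=\bar y$ in (B5) gives

$$\int\bar y^2\le\theta\int\bar y+\mathbf E\int\bar y\psi\le C\delta\nu+\frac CM\big(A\sqrt\nu+\nu\big)=C\delta\nu+o(\nu),$$

with $C$ independent of $\delta$. This proves (B9).

In the original units, summing over channels, we have shown that

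$$\mathbf E\int|e|^2=O(\rho_M),\qquad\mathbf E\Big(\int|e|\Big)^2+\int(\mathbf E|e|)^2=o(\rho_M).\tag{B10}$$

**Step 4: proof of item 1.** The process $r=x-\hat x+be$ satisfies $r(0)=0$ and

$$\dot r=a(x,t)-a(\hat x,t)+\dot be.$$

Grönwall's inequality gives $\sup|r|\le C\int|e|$. By (B10), therefore, $\mathcal E=\mathbf E\int_T^S|be|^2+o(\rho_M)$.

For $i\ne j$, independence and (B10) give

$$\mathbf E\int|e_ie_j|=\int\mathbf E|e_i|\,\mathbf E|e_j|=o(\rho_M).$$

For the diagonal terms, use (B8) with Lipschitz functions $\chi$ decreasing to $|b_j|^21_{[T,S]}$. This gives $\limsup\mathcal E/\rho_M\le\Theta\int_T^S\Pi$. When $\alpha\le1/2$, we finally let $d\to0$.

**Step 5: a lower bound for one projection.** Consider arbitrary feedback controls with $\mathcal E\le C\rho_M$, along a sequence $M\to\infty$. Let $\chi\ge0$ be Lipschitz with compact support in $(T,S)$. Let $\zeta(t)\in\mathbb R^n$ be Lipschitz near that support. Suppose that there, for some $\kappa>0$ and all $\xi\in\mathbb R^m$,

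$$\sum_j|\zeta\cdot b_j|\le1,\qquad\sum_j\kappa_j^2(\zeta\cdot b_j)^2|\xi_j|^{2\alpha}\ge\kappa^2|\zeta\cdot b\xi|^{2\alpha}.\tag{B11}$$

For the rest of this proof, $e$ denotes $\zeta\cdot(z-x)$, and $w=\zeta\cdot b\hat u$. We claim that

$$\liminf\frac1{\rho_M}\mathbf E\int\chi e^2dt\ge\kappa^4\int\chi w\,dt .\tag{B12}$$

We have

$$de=(w+f-\zeta\cdot b\lambda)\,dt-\sum_j(\zeta\cdot b_j)\kappa_j\sqrt{q_j}\,dW_j,\qquad|f|\le C|x-z|.\tag{B13}$$

Use the scales of Step 1 with the present $\kappa$. Put $y=e/\ell$ and $Y=|x-z|/\ell$. Then $|y|\le CY$ and $\mathbf E\int_T^SY^2\le C\nu$.

Fix $\delta\in(0,1)$ and put $\theta=\delta\sqrt\nu$. Choose $y_1\ge1$ such that $g\le(1+\delta)y^2$ on $[y_1,\infty)$. Define, on the whole real line,

$$h(y)=\begin{cases}g(\theta)\exp\big((y-\theta)g'(\theta)/g(\theta)\big),&y\le\theta,\\ g(y),&\theta\le y\le y_1,\\ g(y_1)+g'(y_1)\tanh(y-y_1),&y\ge y_1.\end{cases}$$

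This function is positive, increasing, $C^1$, and bounded uniformly in $M$. It satisfies

$$vh(y)-\tfrac12|v|^{2\alpha}h'(y)\le(1+\delta)y^2+\theta^2\qquad(|v|\le1).\tag{B14}$$

For $v\le0$ this is clear. For $v>0$, it follows on the first range from (B1) at $\theta$, on the second from (B1), and on the third from $h\le g$.

Let $H(y)=\int_0^yh$. Apply Itô's formula and (B11), and integrate (B14), with $v=\zeta\cdot b\xi/M$, against $\eta_t(d\xi)$. The drift of $\tau H(y)$ is then at least

$$M^{-1}(w+f)h(y)-(1+\delta)y^2-\theta^2.$$

Multiplying by $\chi$ and integrating gives

$$(1+\delta)\mathbf E\int\chi y^2+\delta^2\nu\int\chi\ \ge\ \frac1M\mathbf E\int\chi wh(y)+\mathbf E\int\Big(\frac{\chi fh(y)}M+\tau\dot\chi H(y)\Big).\tag{B15}$$

By monotonicity and boundedness, for large $M$,

$$h(y)\le h(|y|)\le g(y_*)+C\min(1,y^2/y_*^2).\tag{B16}$$

Also $|f|/M\le C\tau Y$ and $|H(y)|\le|y|h(|y|)$. So the last integral in (B15) has absolute value at most $C\tau\mathbf E\int_T^S(g_MY+Y^2/y_*)$. This is $o(\nu)$ by (B2).

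It remains to show that $h(y)/g_M\to1$ in $L^1(\chi\,dt\,d\mathbf P)$. For fixed $K$, the convergence is uniform on $\{|y|\le K\sqrt\nu\}$, because $\theta g'(\theta)/g(\theta)\to0$ and $g(\theta)\sim g(K\sqrt\nu)\sim g_M$. The complementary set has measure at most $C/K^2$. By (B16), the integral of $h(y)/g_M$ over it is at most $C/K^2+C/\ln^2M$. This proves the convergence.

Dividing (B15) by $\nu$, and letting $M\to\infty$ and then $\delta\to0$, proves (B12).

**Step 6: proof of item 2.** On the open set $O=\{t\in(T,S):\sigma(t)>0\}$, let $\zeta_j$ be the $j$-th row of $(b^\top b)^{-1}b^\top$. Both $\zeta_j$ and $-\zeta_j$ are locally Lipschitz and satisfy (B11) with $\kappa=\kappa_j$. Orthogonal projection onto the range of $b$ gives

$$|z-x|^2\ge\sigma\sum_j|b_j|^2\big(\zeta_j\cdot(z-x)\big)^2 .$$

Let $\chi_j$ be Lipschitz, with compact support in $O$ and $|\chi_j|\le\sigma|b_j|^2$. Apply (B12) to its positive part with $\zeta_j$, and to its negative part with $-\zeta_j$. Summing over $j$,

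$$\liminf\mathcal E/\rho_M\ge\sum_j\kappa_j^4\int\chi_j\hat u_j\,dt.$$

The supremum of the right side over the $\chi_j$ is $\int_T^S\sigma\Pi$.

Now suppose that holding is active. Let $t_0\in(T,S)$ be a Lebesgue point of $b\hat u$ at which its value is non-zero. Choose a constant vector $\zeta$ such that, at $t_0$,

$$\zeta\cdot b\hat u>0,\qquad \zeta\cdot b_j\ne0\ \text{ for all } j,\qquad \sum_j|\zeta\cdot b_j|<1.$$

Near $t_0$ we have $|\zeta\cdot b\xi|\le\max_j|\xi_j|$, and the numbers $|\zeta\cdot b_j|$ stay away from zero. So (B11) holds for some $\kappa>0$. A sufficiently narrow tent function $\chi$ centred at $t_0$ has $\int\chi w>0$. Then (B12) shows that the lower limit is positive.

**Step 7: proof of item 3.** Choose $\zeta$ and $\chi$ as in the last paragraph, which is possible for every $\alpha$. Now $\beta>1/2$, so $(1+s^2)^{-\beta}$ is integrable. Let $h_0$ increase from $1$ to $2$ on $\mathbb R$, with $h_0'(s)=c(1+s^2)^{-\beta}$. For $\theta>0$, put $h(e)=h_0(e/\theta)$. For every real $v$,

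$$vh(e)-\tfrac12\kappa^2|v|^{2\alpha}h'(e)\le C\,h'(e)^{-1/\beta}\le C\theta^{1/\beta}(1+e^2/\theta^2).$$

Apply Itô's formula to $\chi(t)\int_0^eh$, using (B11) and (B13). This gives

$$\mathbf E\int\chi w\,h(e)\,dt\le C\theta^{1/\beta}(1+\mathcal E/\theta^2)+C\sqrt{\mathcal E},$$

where $C$ does not depend on $\theta$, $M$ or the control.

Suppose that $\mathcal E\to0$ along some sequence of bounds and controls. Then $h_0(0)\int\chi w\le C\theta^{1/\beta}$ for every $\theta>0$. This contradicts $\int\chi w>0$. ∎

### Appendix C: Derivation of formula (9)

**Theorem 3.**

1. *Under (H1) and (H2), $V_M^{\rm fb}=O(M^{4\alpha-2})$ for $\alpha<1/2$.*
2. *There is a smooth system satisfying (H1)–(H3) for which $V_M^{\rm fb}\ge c\min(1,M^{4\alpha-2})$ for every $\alpha>0$ and all $M\ge1$.*

*Proof.* **Step 1: the total effort.** Use (6) with $d=1$, and let $e$ and $\lambda$ be the resulting processes on $[0,S]$. Put

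$$N_j(t)=\kappa_j\int_0^t|\lambda_j|^\alpha dW_j,\qquad \tilde N_j(t)=\int_0^t\operatorname{sgn}(e_j)\,dN_j.$$

For $\alpha<1/2$, both $\nu$ and $\tau$ are $O(1/M)$. So (B6) with $\psi=y^2$, together with (B7), gives $\mathbf E(\int y_j^2)^2\le C/M^2$. Since $\Lambda^{2\alpha}\le y^2$, the quadratic variations of $N_j$ and $\tilde N_j$ are at most $\kappa_j^2M^{2\alpha}\int y_j^2$. The Burkholder–Davis–Gundy inequality then yields

$$\mathbf E\sup|N|^4+\mathbf E\sup|\tilde N|^4\le C\varepsilon^2.\tag{C1}$$

By (B4) with $G=1$,

$$\int_0^t|\lambda_j|\,ds\le\int_0^S|\hat u_j|\,ds+|\tilde N_j(t)| .$$

Let $t_*$ be the first time at which $\int_0^t|\lambda|_1$ reaches $K=1+\int|\hat u|_1$, or $S$ if there is no such time. By (C1), $\mathbf P(t_*<S)\le C\varepsilon^2$. We apply the control $\lambda$ up to $t_*$, and the zero control afterwards.

**Step 2: the error.** Put $\hat b(t)=b(\hat x(t),t)$, which is Lipschitz, and $r=x-\hat x+\hat be$. Up to time $t_*$,

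$$dr=\big[a(x,t)-a(\hat x,t)+\dot{\hat b}e\big]dt+\big[b(x,t)-\hat b\big]dU .$$

We have $|x-\hat x|\le|r|+C|e|$ and $|\lambda_j|^{2\alpha}\le1+|\lambda_j|$. So the drift of $|r|^2$ is at most $C_0(1+|\lambda|_1)(|r|^2+|e|^2)$ for a constant $C_0$.

Apply Itô's formula to $|r|^2\exp(-C_0\int_0^t(1+|\lambda|_1))$. Before $t_*$, the integral in the exponent is at most $S+K$. By (B10),

$$\sup_t\mathbf E|r(\min(t,t_*))|^2\le CM\,\mathbf E\int|e|^2\le CM\rho_M\le C\varepsilon^2 .$$

Thus the times before $t_*$ contribute $O(\varepsilon^2)$ to $\mathcal E$.

At $t_*$ we have $|e|\le2K+\sup|N|$. For $t>t_*$, Grönwall's inequality therefore gives

$$|x(t)-\hat x(t)|^2\le C\big(1+|r(t_*)|^2+\sup|N|^4\big).$$

The expectation of the right side over the event $\{t_*<S\}$ is $O(\varepsilon^2)$. This proves item 1.

**Step 3: sharpness.** Take $n=2$, $m=1$, $a=0$ and $x_0=0$, with

$$b(x)=(1,\tanh x_1)^\top,\qquad z=(1,\ln\cosh1)^\top .$$

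Assumption (H2) holds with $\hat u=T^{-1}1_{[0,T]}$. The Lipschitz function $\Psi(x)=\ln\cosh x_1-x_2$ vanishes at $x_0$ and at $z$. Under any feedback control, Itô's formula gives $d\Psi=\frac12\kappa^2q\operatorname{sech}^2(x_1)\,dt$.

For $t\in[T,S]$, put $E_t=\mathbf E|x(t)-z|^2$. Then

$$Q:=\mathbf E\int_0^tq\operatorname{sech}^2(x_1)\,ds\le C\sqrt{E_t}.$$

Itô's formula for $\tanh x_1$ gives

$$\tanh1-\sqrt{E_t}\le\mathbf E\tanh x_1(t)\le\mathbf E\int_0^t|\lambda|\operatorname{sech}^2(x_1)\,ds+\kappa^2Q .$$

If $\alpha\le1/2$, the last integral is at most $Q/\varepsilon$ by (3), and hence $E_t\ge c\varepsilon^2$.

If $\alpha>1/2$, the inequality $|\xi|\le\delta+\delta^{-\beta}|\xi|^{2\alpha}$ bounds that integral by $\delta S+\delta^{-\beta}Q$. Taking $\delta=\tanh(1)/(2S)$ gives $E_t\ge c$. Integration over $[T,S]$ proves item 2. ∎
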